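\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Change Point Localization by\\
Variance-Projected Wild Binary Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-Projected Wild Binary Segmentation (VPWBS) locates the changes in the coefficients of a high-dimensional linear regression. It estimates projection directions with a group Lasso and then maximizes CUSUM statistics of the projected data. Wang, Zhao, Lin and Willett proved that it recovers the number of change-points and locates the $k$th one to within $C(\N+1)\log(n)/\kappa_k^2$, where $\kappa_k$ is the size of the change and $\N$ is the largest squared norm of the coefficients. We give a short proof of their theorem, with the same algorithm, assumptions, rate and probability bound. Two observations remove most of the work. First, the group Lasso finds the right direction wherever it splits the interval, so its estimated split needs no analysis. Second, the curvature of the CUSUM weight forces a gap between the sample means on the two sides of a CUSUM maximizer, which rules out a maximizer far from every change-point. The only results we quote are Bernstein's inequality and the standard bounds for nets of a sphere.
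\end{abstract}

\section{Introduction}\label{sec:intro}

A regression relationship observed over a long period seldom stays fixed, and one often needs to know when it changed. With a fixed number of covariates, this question has a well-developed theory \citep{BP}. This paper concerns the following model, in which the dimension $p$ may far exceed the sample size $n\ge2$.

\begin{model}[Regression with change-points]\label{model}
The observations $(x_t,y_t)\in\mathbb R^p\times\mathbb R$ satisfy
\[
y_t=x_t^\top\beta_t^*+\eps_t,\qquad 1\le t\le n .
\]
The $x_t$ are i.i.d.\ and centered with covariance $\Sigma$. The $\eps_t$ are i.i.d., centered and independent of the covariates. For a constant $\sigma$, we have $\|\eps_t\|_{\psi_2}\le\sigma$ and $\|v^\top x_t\|_{\psi_2}\le\sigma\|v\|_2$ for all $v$. There are integers $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$ such that $\beta_t^*$ is constant on each $(\eta_{k-1},\eta_k]$. We call $\eta_1,\dots,\eta_K$ the change-points.
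\end{model}

\textbf{Notation}: The sub-Gaussian norm is written $\|\cdot\|_{\psi_2}$, so Gaussian covariates and noise are a special case of Model~\ref{model}. A time interval $I=(s,e]$ consists of the integers $s+1,\dots,e$. The average of a sequence $z$ over $I$ is $\bar z_I$, and $\widehat\Sigma_I=|I|^{-1}\sum_{t\in I}x_tx_t^\top$. For a matrix $V$, $\|V\|_F$ is the Frobenius norm, $\|V\|_{2,1}$ is the sum of the Euclidean norms of the rows, and $V_S$ consists of the rows indexed by $S$.

In high dimensions, a single change-point was treated by \citet{LSS} and \citet{KJF}, and multiple change-points by \citet{LB}. \citet{WZLW}, hereafter WZLW, introduced VPWBS and obtained a localization error of logarithmic order while allowing $K$ to diverge. Related guarantees hold for dynamic programming \citep{RWWWY} and for covariance scanning \citep{CKL}. The latter uses the narrowest-over-threshold rule of \citet{BCF}, which is designed to select an interval with only one change-point. These results concern other estimators and do not imply the theorem of WZLW, of which we know no proof but the original.

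VPWBS selects the interval with the largest CUSUM statistic, and that interval may contain several change-points. The established way to handle this is to determine the shape of the population CUSUM curve and then transfer the conclusion to the data. It goes back to \citet{Ven} and was developed by \citet{Fry}, \citet{WS} and \citet{WYRuni,WYRcov}.

We work under the conditions of WZLW, which are the assumption below and Assumption~\ref{a:snr}.

\begin{assumption}\label{a:model}\ \\
{\bf a.} [Design] The eigenvalues of $\Sigma$ lie in $[c_x,C_x]$, where $c_x>0$.\\
{\bf b.} [Sparsity] Each $\beta_t^*$ has at most $\s$ nonzero entries, where $\s\in\{1,\dots,p\}$, and $\|\beta_t^*\|_\infty\le C_\beta$.
\end{assumption}

\textbf{Key quantities}: The $k$th jump is $\theta_k=\beta^*_{\eta_k+1}-\beta^*_{\eta_k}$. Put
\[
\kappa_k=\|\theta_k\|_2,\qquad \kappa=\min_{1\le k\le K}\kappa_k,\qquad
\Delta=\min_{1\le k\le K+1}(\eta_k-\eta_{k-1}),\qquad \N=\max_t\|\beta_t^*\|_2^2\le C_\beta^2\s .
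\]
These may all depend on $n$, as may $K$, $p$ and $\s$. We say that $(a,b]$ \emph{isolates} $\eta_k$ if both $\eta_k-a$ and $b-\eta_k$ lie in $[\Delta/8,\Delta/2]$.

\textbf{Our contributions}: We reprove the main theorem of WZLW, stated as Theorem~\ref{thm:main} below. The outer induction over recursive calls is the usual one for wild binary segmentation \citep{Fry,WYRuni}. We simplify the two arguments that feed it.

For the first stage, WZLW show that the split chosen by the group Lasso is close to the change-point, then bound the estimation error at a given split, and then combine the two. We observe that the bound at a given split is enough. A misplaced split only rescales the target, and the algorithm normalizes the scale away.

For the second stage, WZLW import a univariate localization lemma from \citet{WYRcov}. We use instead an inequality valid for every real sequence (Lemma~\ref{lem:gap}). If the absolute CUSUM on an interval of length $L$ attains its maximum $A$ at $D$, then for any candidate points $t_1<D<t_2$,
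\begin{equation}\label{eq:preview}
\big|\bar z_{(t_1,D]}-\bar z_{(D,t_2]}\big|\ \ge\ A\,(t_2-t_1)/L^{3/2}.
\end{equation}
When the mean is constant on $(t_1,t_2]$, the left side is pure noise. This gives the final rate in one step, without finding the peak of the population CUSUM or its rate of decay. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Ingredient & WZLW & This paper\\\hline
Accuracy of the group Lasso split & Five-step lemma & Not needed\\
Group Lasso error at a given split & Three-step lemma & Appendix~\ref{app:A}, Step 1\\
Restricted eigenvalues & Quoted from \citet{RWY} & Lemma~\ref{lem:dev}\\
Effect of detected change-points & Quoted from \citet{WYRnet} & Identity \eqref{eq:step}\\
Location of the CUSUM maximizer & Quoted from \citet{WYRcov} & Inequality \eqref{eq:preview}\\\hline
\end{tabular}
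\caption{Ingredients of the two proofs. Everything used in the last column is proved here.}
\label{tab}
\end{table}

Section~\ref{sec:frame} describes the projection and states what we need from the group Lasso. Section~\ref{sec:vpwbs} gives the algorithm and the main theorem, and Section~\ref{sec:disc} records some consequences of the argument. The complete proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{The Projection Framework and Group Lasso Screening}\label{sec:frame}

\subsection{Projection and the effect of a misplaced split}

For a fixed vector $u$, the series $u^\top x_ty_t$ has mean $u^\top\Sigma\beta_t^*$. This mean is constant between change-points and jumps by $u^\top\Sigma\theta_k$ at $\eta_k$. If $\|u\|_2\le1$, the jump is at most $C_x\kappa_k$ in absolute value. The first stage has to supply a direction for which it is at least a constant times $\kappa_k$.

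One identity will serve in both stages. Let $s<\eta,t<e$, and let $\chi_i=\mathbf 1\{i>\eta\}$ be the unit step at $\eta$. Checking the cases $t\ge\eta$ and $t<\eta$ gives
\begin{equation}\label{eq:step}
\bar\chi_{(t,e]}-\bar\chi_{(s,t]}=\min\Big\{\frac{\eta-s}{t-s},\ \frac{e-\eta}{e-t}\Big\}\in(0,1].
\end{equation}
Hence, on an interval with one change-point, the difference between the average coefficients on the two sides of \emph{any} split is a positive multiple of the jump. This identity is known. WZLW use it to motivate their method in their Section~2.1, and it appears as equation (3) of \citet{CKL}.

\subsection{Local group Lasso screening at an arbitrary split}

For an interval $(a,b]$ and a split $\nu$, define
\[
\mathcal L_\nu(\alpha_1,\alpha_2)=\sum_{t=a+1}^{\nu}(y_t-x_t^\top\alpha_1)^2+\sum_{t=\nu+1}^{b}(y_t-x_t^\top\alpha_2)^2
+\lambda\sum_{j=1}^p\sqrt{(\nu-a)\alpha_{1,j}^2+(b-\nu)\alpha_{2,j}^2}.
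\]
Call $\nu$ \emph{admissible} if $\min\{\nu-a,b-\nu\}\ge\lfloor(b-a)/10\rfloor+1$. The local group Lasso screening (LGS) of WZLW minimizes $\mathcal L_\nu(\alpha_1,\alpha_2)$ over $\alpha_1,\alpha_2\in\mathbb R^p$ and admissible $\nu$. The resulting direction is
\begin{equation}\label{eq:u}
u=(\widehat\alpha_2-\widehat\alpha_1)/\|\widehat\alpha_2-\widehat\alpha_1\|_2 .
\end{equation}
Ties are broken by a fixed rule, and we set $u=0$ if \eqref{eq:u} is undefined.

\begin{assumption}\label{a:snr} If $K\ge1$, the following hold.\\
{\bf a.} [Bounded jumps] $\kappa_k\le C_\kappa$ for every $k$.\\
{\bf b.} [SNR] $\Delta\kappa^2\ge C_{snr}\,\s\log(pn)$.
\end{assumption}

WZLW let $C_{snr}$ diverge arbitrarily slowly with $n$ and argue for $C_{snr}$ sufficiently large. We likewise take it to be sufficiently large in terms of all the other constants. We write $o(x)$ for a quantity whose ratio to $x$ tends to zero as $C_{snr}\to\infty$, uniformly once those constants are fixed. For $K\ge1$, the two assumptions give
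\begin{equation}\label{eq:small}
\s\log(pn)\ \text{ and }\ (\N+1)\log(n)\ \text{ are both }\ o(\Delta\kappa^2),\ \text{ and hence }\ o(\Delta).
\end{equation}
In particular, we may then assume that $\Delta$ and $n$ exceed any given constant.

\begin{theorem}\label{thm:dir}
Let Assumptions~\ref{a:model}--\ref{a:snr} hold with $K\ge1$, and let $\lambda=C_\lambda\sqrt{\log(pn)}$ with $C_\lambda$ a sufficiently large constant. With probability at least $1-n^{-4}$, the following holds for every $k$, every $(a,b]$ that isolates $\eta_k$, and every admissible $\nu$. If $(\widehat\alpha_1,\widehat\alpha_2)$ minimizes $\mathcal L_\nu$, then the direction \eqref{eq:u} satisfies
\[
u^\top\Sigma\theta_k\ge c_x\kappa_k/2 .
\]
\end{theorem}

Since Theorem~\ref{thm:dir} covers all admissible splits at once, it covers the one that LGS selects.

\section{Localization by Variance-Projected Wild Binary Segmentation}\label{sec:vpwbs}

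The CUSUM statistic of a real sequence $z$ on $(s,e]$, at a point $s<t<e$, is
\begin{equation}\label{eq:cusum}
\widetilde z^{\,s,e}_t=w(t)\big(\bar z_{(s,t]}-\bar z_{(t,e]}\big),\qquad
w(t)=\sqrt{\frac{(t-s)(e-t)}{e-s}} .
\end{equation}
The interval to which $w$ refers will be clear from context. Note that
\begin{equation}\label{eq:w}
\tfrac12\min\{t-s,e-t\}\le w(t)^2\le\min\{t-s,e-t\}.
\end{equation}

Algorithm~\ref{alg} is VPWBS. As in the analysis of WZLW, its input is two independent samples from Model~\ref{model} with the same parameters, which in practice come from sample splitting.

\begin{algorithm}[ht]
\caption{VPWBS \citep{WZLW}}\label{alg}
\begin{algorithmic}
\State \textbf{INPUT:} samples $\{x_t^{(1)},y_t^{(1)}\}_{t=1}^n$ and $\{x_t^{(2)},y_t^{(2)}\}_{t=1}^n$, intervals $\{(a_m,b_m]\}_{m=1}^M$, and $\lambda,\tau,\zeta>0$.
\State \textbf{Stage 1:} For each $m$, run LGS on the first sample over $(a_m,b_m]$ to get a direction $u_m$, and put $z_t(u_m)=u_m^\top x_t^{(2)}y_t^{(2)}$.
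\State \textbf{Stage 2:} Call \textsc{Wbs}$(0,n)$.
\Procedure{Wbs}{$s,e$}
\State For each $m$, let $(s_m,e_m]=(s,e]\cap(a_m,b_m]$ and $T_m=\{t\in\mathbb Z: s_m+\zeta\le t\le e_m-\zeta\}$.
\State Let $A$ be the maximum of $|\widetilde z_t^{\,s_m,e_m}(u_m)|$ over $m$ and $t\in T_m$, attained at $(m^*,D)$.
\State If all the $T_m$ are empty, let $A=-1$.
\If{$A>\tau$}
\State Record $D$, then call \textsc{Wbs}$(s,D)$ and \textsc{Wbs}$(D,e)$.
\EndIf
\EndProcedure
\State \textbf{OUTPUT:} the recorded points $\widehat\eta_1<\dots<\widehat\eta_{\widehat K}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{WZLW}]\label{thm:main}
Let Assumptions~\ref{a:model}--\ref{a:snr} hold. Draw the endpoints of $\{(a_m,b_m]\}_{m=1}^M$ uniformly from $\{1,\dots,n\}$, independently of each other and of the data, subject to $\max_m(b_m-a_m)\le C_R\Delta$ for a constant $C_R\ge1$. Run VPWBS with
\[
\lambda=C_\lambda\sqrt{\log(pn)},\qquad \tau=C_\tau\sqrt{(\N+1)\log(n)},\qquad \zeta=C_\zeta(\N+1)\log(n),
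\]
where $C_\lambda,C_\tau,C_\zeta$ are sufficiently large constants. Then, for a constant $C$ that depends only on $\sigma,c_x,C_x,C_\kappa$ and $C_R$,
\[
\mathbb P\Big\{\widehat K=K\ \text{ and }\ |\widehat\eta_k-\eta_k|\le\frac{C(\N+1)\log(n)}{\kappa_k^2}\ \text{ for all }k\Big\}
\ge1-n^{-2}-\exp\Big(\log\frac n\Delta-\frac{M\Delta^2}{16n^2}\Big).
\]
\end{theorem}

\textbf{Discussion on the random intervals}: The length restriction is automatic if $n\le C_R\Delta$. Otherwise it can be imposed by conditioning on it or by discarding the draws that violate it, and our proof covers both. The condition $C_R\ge1$ is implicit in WZLW, whose proof requires some of the intervals to have length at least $\Delta$.

\textbf{Discussion on tuning parameters}: The three tuning constants can be chosen independently of one another. Any $C_\zeta\ge1$ will do, and lower bounds for $C_\lambda$ and $C_\tau$ are given in the appendices. There is no upper limit on $M$.

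\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} never uses the fact that LGS optimizes over $\nu$. The theorem therefore remains true if every interval is split at its midpoint. Stage~1 then solves one group Lasso per interval, rather than one per admissible split. This is close in spirit to \citet{KJF}, who avoid a grid search for a single change-point by starting the Lasso from a rough initial split. The optimization over $\nu$ does matter for the auxiliary result of WZLW that $\widehat\alpha_2-\widehat\alpha_1$ estimates $\theta_k$ in length as well as in direction. We neither use nor reprove that result.

The analysis of Stage~2 is deterministic once the local averages of the noise are controlled and each change-point has an isolating interval with a good direction. It therefore applies equally to wild binary segmentation for a univariate mean, and to any fixed family of intervals of length at most $C_R\Delta$ that isolates every change-point.

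\appendix

\section{Proofs Related to Theorem~\ref{thm:dir}}\label{app:A}

Step 1 below is the standard argument for the Lasso and group Lasso \citep{BRT,LPGT}. As in the fixed-split lemma of WZLW, it is centered at the averaged coefficients.

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Work on the event of Lemma~\ref{lem:dev}. Put $I_1=(a,\nu]$ and $I_2=(\nu,b]$. Since $\Delta/4\le b-a\le\Delta$ and $\nu$ is admissible, both lengths lie in $[\Delta/40,\Delta]$. On $(a,b]$ the sequence $\beta_t^*$ takes two values, so $\bar\beta^*_{I_1}$ and $\bar\beta^*_{I_2}$ are supported in a common set $S$ with $|S|\le2\s$.

\medskip\noindent{\bf Step 1.} Let $\Gamma$, $V$ and $G$ be the $p\times2$ matrices whose $\ell$th columns are, respectively,
\[
|I_\ell|^{1/2}\bar\beta^*_{I_\ell},\qquad
v_\ell=|I_\ell|^{1/2}(\widehat\alpha_\ell-\bar\beta^*_{I_\ell}),\qquad
|I_\ell|^{-1/2}\sum_{t\in I_\ell}x_t(y_t-x_t^\top\bar\beta^*_{I_\ell}).
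\]
The rows of $G$ have norm at most $\lambda/4$ by \eqref{eq:score}, and the rows of $\Gamma$ vanish outside $S$. Expanding the squares in $\mathcal L_\nu(\widehat\alpha_1,\widehat\alpha_2)\le\mathcal L_\nu(\bar\beta^*_{I_1},\bar\beta^*_{I_2})$ gives
\begin{align*}
Q:=\sum_{\ell=1}^2v_\ell^\top\widehat\Sigma_{I_\ell}v_\ell
&\le2\operatorname{tr}(G^\top V)+\lambda\big(\|\Gamma\|_{2,1}-\|\Gamma+V\|_{2,1}\big)\\
&\le\tfrac\lambda2\|V\|_{2,1}+\lambda\big(2\|V_S\|_{2,1}-\|V\|_{2,1}\big)
\ \le\ 3\lambda\sqrt{\s}\,\|V\|_F-\tfrac\lambda2\|V\|_{2,1}.
\end{align*}
As $Q\ge0$, we get $\|v_\ell\|_1\le\|V\|_{2,1}\le6\sqrt{\s}\,\|V\|_F$. Then \eqref{eq:re} yields $Q\ge(c_x-o(1))\|V\|_F^2\ge\frac{c_x}2\|V\|_F^2$. Comparing the two bounds on $Q$ shows that $\|V\|_F\le6\lambda\sqrt{\s}/c_x$. By \eqref{eq:small},
\[
\|\widehat\alpha_\ell-\bar\beta^*_{I_\ell}\|_2\le\frac{6\lambda}{c_x}\sqrt{\frac{40\,\s}{\Delta}}=o(\kappa),\qquad\ell=1,2.
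\]

\noindent{\bf Step 2.} By \eqref{eq:step}, $\bar\beta^*_{I_2}-\bar\beta^*_{I_1}=\gamma\theta_k$ with $\gamma\ge(\Delta/8)/\Delta=1/8$. Step 1 now gives $\|\widehat\alpha_2-\widehat\alpha_1-\gamma\theta_k\|_2=o(\gamma\kappa_k)$, and so $\|u-\theta_k/\kappa_k\|_2=o(1)$. Therefore
\[
u^\top\Sigma\theta_k\ge c_x\kappa_k-o(1)\,C_x\kappa_k\ge c_x\kappa_k/2.\qedhere
\]
\end{proof}

\subsection{Additional Technical Lemmas}

We quote two facts from \citet{Ver}.

\emph{Bernstein's inequality} (Theorem 2.8.1, with Lemma 2.7.7 and Exercise 2.7.10). There is a universal constant $C_B$ with the following property. If the pairs of random variables $(X_t,Y_t)$, $t\in I$, are independent and $\|X_t\|_{\psi_2}\|Y_t\|_{\psi_2}\le R$, then
\begin{equation}\label{eq:bern}
\mathbb P\Big\{\Big|\sum_{t\in I}\big(X_tY_t-\mathbb E(X_tY_t)\big)\Big|>C_BR\sqrt{q|I|}\Big\}\le2\exp(-10q)\qquad\text{for }0<q\le|I|.
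\end{equation}

\emph{Nets} (Corollary 4.2.13 and Exercise 4.4.3). The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. The maximum of a bilinear form over two unit spheres is at most twice its maximum over two such nets.

The net and block argument in the next proof is also standard \citep{CRT,LW}.

\begin{lemma}\label{lem:dev}
Under the conditions of Theorem~\ref{thm:dir}, let $C_\lambda\ge8C_B\sigma^2(1+C_\kappa)$. With probability at least $1-n^{-4}$, every interval $I\subset(0,n]$ with $\Delta/40\le|I|\le\Delta$ satisfies
\begin{gather}
\Big\||I|^{-1/2}\sum_{t\in I}x_t(y_t-x_t^\top\bar\beta^*_I)\Big\|_\infty\le\lambda/8,\label{eq:score}\\
|v^\top(\widehat\Sigma_I-\Sigma)v|\le o(1)\big(\|v\|_2+\|v\|_1/\sqrt{\s}\big)^2\quad\text{for all }v\in\mathbb R^p.\label{eq:re}
\end{gather}
\end{lemma}

\begin{proof}
Fix $I$. By \eqref{eq:small}, we have $|I|\ge\s\log(pn)$ and $n\ge9$.

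The sum in \eqref{eq:score} has mean $\sum_{t\in I}\Sigma(\beta_t^*-\bar\beta^*_I)=0$. The coefficients jump at most once within $I$, so the residual $\eps_t+x_t^\top(\beta_t^*-\bar\beta^*_I)$ has $\psi_2$-norm at most $\sigma(1+C_\kappa)$. Applying \eqref{eq:bern} to each coordinate with $q=\log(pn)$ shows that \eqref{eq:score} fails with probability at most $2p(pn)^{-10}\le2n^{-8}$.

For each set of $\s$ coordinates, take a $1/4$-net of the unit vectors supported there. These nets have at most $(9p)^{\s}\le(pn)^{\s}$ points in total. Apply \eqref{eq:bern} with $q=\s\log(pn)$ to $(v^\top x_t,\tilde v^\top x_t)$ for each pair $v,\tilde v$ of net points. Outside an event of probability $2(pn)^{-8\s}\le2n^{-8}$, all $\s$-sparse vectors $v,\tilde v$ then satisfy
\[
|v^\top(\widehat\Sigma_I-\Sigma)\tilde v|\le2C_B\sigma^2\sqrt{\s\log(pn)/|I|}\ \|v\|_2\|\tilde v\|_2=o(1)\|v\|_2\|\tilde v\|_2 .
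\]
Split an arbitrary $v$ into blocks $v^{(0)},v^{(1)},\dots$ of $\s$ coordinates, in decreasing order of magnitude. Since $\|v^{(r+1)}\|_2\le\|v^{(r)}\|_1/\sqrt{\s}$, we have $\sum_r\|v^{(r)}\|_2\le\|v\|_2+\|v\|_1/\sqrt{\s}$, and \eqref{eq:re} follows by bilinearity.

There are at most $n^2$ intervals, so the total failure probability is at most $4n^{-6}\le n^{-4}$.
\end{proof}

\section{Proofs Related to Theorem~\ref{thm:main}}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $f_t(u_m)=u_m^\top\Sigma\beta_t^*$ and $\xi=C_0\sqrt{(\N+1)\log(n)}$, where $C_0=\max\{1,\sqrt2\,C_B\sigma^2\}$. We drop the argument $u_m$ when $m$ is clear. We work on the intersection of three events.

The first event is that, for every $m$,
\begin{equation}\label{eq:noise}
|\bar z_I-\bar f_I|\le\xi/\sqrt{|I|}\qquad\text{for all intervals $I\subset(0,n]$ with }|I|\ge\log(n).
\end{equation}
Condition on the first sample and on the random intervals. There are then at most $n^2$ distinct directions $u_m$, whatever the value of $M$. Also $\|u_m^\top x_t^{(2)}\|_{\psi_2}\|y_t^{(2)}\|_{\psi_2}\le\sigma^2\sqrt{2(\N+1)}$. By \eqref{eq:bern} with $q=\log(n)$, the event fails with probability at most $n^2\cdot n^2\cdot2n^{-10}=2n^{-6}$.

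The second event is that of Theorem~\ref{thm:dir} for the first sample. It fails with probability at most $n^{-4}$.

The third event is that every $\eta_k$ is isolated by some $(a_m,b_m]$. Each endpoint of an interval isolating $\eta_k$ has at least $3\Delta/8-1\ge\Delta/4$ possible values, so one draw succeeds with probability at least $\Delta^2/(16n^2)$. Isolating intervals have length at most $\Delta$, so the length restriction cannot lower this probability. As $K\le n/\Delta$, the event fails with probability at most $(n/\Delta)\exp\{-M\Delta^2/(16n^2)\}$.

Since $2n^{-6}+n^{-4}\le n^{-2}$, the intersection has the required probability. If $K=0$, only the first event and Step 1 below are needed. The rest of the proof is deterministic. Define, in this order,
\[
c_1=\Big(\frac{c_x}{40C_RC_x}\Big)^2,\qquad c_2=\frac{c_xc_1}{20C_R^{3/2}},\qquad
C_1=\max\Big\{\frac9{c_2^2},\,C_\kappa^2\Big\},\qquad C_2=2+2C_x\sqrt{C_1}.
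\]
Take $C_\tau\ge C_0C_2$ and $C_\zeta\ge1$, so that $\tau\ge C_2\xi$ and $\zeta\ge\log(n)$. Put $\delta_k=C_1\xi^2/\kappa_k^2$ for $1\le k\le K$, and $\delta_0=\delta_{K+1}=0$. By \eqref{eq:small},
\begin{equation}\label{eq:small2}
\xi,\ \tau=o(\kappa\sqrt\Delta)\qquad\text{and}\qquad\zeta,\ \max_k\delta_k=o(\Delta).
\end{equation}

\noindent{\bf Claim.} \emph{Suppose that $|s-\eta_i|\le\delta_i$ and $|e-\eta_j|\le\delta_j$ for some $0\le i<j\le K+1$. If $j=i+1$, the call on $(s,e]$ records nothing. Otherwise it records a point $D$ with $|D-\eta_k|\le\delta_k$ for some $i<k<j$.}

\medskip
The initial call satisfies the hypothesis with $(i,j)=(0,K+1)$. The two calls made after recording $D$ satisfy it with $(i,k)$ and $(k,j)$. By induction on $j-i$, the output consists of exactly one point within $\delta_k<\Delta/2$ of each $\eta_k$. This is the theorem, with $C=C_0^2C_1$.

To prove the claim, let $\kappa_*=\max_{i<k<j}\kappa_k$, with $\kappa_*=0$ if $j=i+1$.

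\medskip\noindent{\bf Step 1.} We bound every CUSUM from above. Fix $m$ and $t\in T_m$, and compute CUSUMs and weights on $(s_m,e_m]$. By \eqref{eq:w} and \eqref{eq:noise},
\begin{equation}\label{eq:close}
|\widetilde z_t-\widetilde f_t|\le2\xi .
\end{equation}
The minimum in \eqref{eq:step} is at most $1$. It is also at most the geometric mean of its two terms, which is $w(\eta)/w(t)$. Writing $f$ as a constant plus a combination of unit steps, we obtain
\[
|\widetilde f_t|\le C_x\sum_{k:\ s_m<\eta_k<e_m}\kappa_k\min\{w(t),w(\eta_k)\}.
\]
The sum has at most $C_R+1\le2C_R$ terms, all with $i\le k\le j$. If $k=i$ or $k=j$ occurs, then $w(\eta_k)^2\le\delta_k$ by \eqref{eq:w}, so that term is at most $\sqrt{C_1}\,\xi$. Every other term is at most $\kappa_*w(t)$. Since $C_2\xi\le\tau$,
\begin{equation}\label{eq:upper}
|\widetilde z_t|\le\tau+2C_RC_x\kappa_*w(t).
\end{equation}
If $j=i+1$, this gives $A\le\tau$, and nothing is recorded. Assume from now on that $j>i+1$.

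\medskip\noindent{\bf Step 2.} We show that a point is recorded, and that it is far from the ends of its interval. Choose $i<k<j$ with $\kappa_k=\kappa_*$, and an interval $(a_m,b_m]$ that isolates $\eta_k$. By \eqref{eq:small2}, this interval lies in $(s,e]$, and $\eta_k\in T_m$. On it, $w(\eta_k)\ge\sqrt\Delta/4$ by \eqref{eq:w}. Now \eqref{eq:close}, Theorem~\ref{thm:dir} and \eqref{eq:small2} give
\begin{equation}\label{eq:lower}
A\ge w(\eta_k)\,u_m^\top\Sigma\theta_k-2\xi\ge\frac{c_x\kappa_*\sqrt\Delta}8-2\xi\ge\frac{c_x\kappa_*\sqrt\Delta}{10}>2\tau .
\end{equation}
Thus $D$ is recorded. From here on, $z$, $f$ and $w$ refer to $m^*$. At $t=D$, \eqref{eq:upper} and \eqref{eq:lower} imply $A/2\le2C_RC_x\kappa_*w(D)$, and hence
\begin{equation}\label{eq:interior}
\min\{D-s_{m^*},\,e_{m^*}-D\}\ge w(D)^2\ge c_1\Delta .
\end{equation}

\noindent{\bf Step 3.} We locate $D$. Let $h=\lceil C_1\xi^2/\kappa_*^2\rceil$ and $H=\lceil c_1\Delta/2\rceil$. From $C_1\ge C_\kappa^2$ and \eqref{eq:small2},
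\begin{equation}\label{eq:windows}
\log(n)\le h\le H\le\Delta/2\qquad\text{and}\qquad H+\zeta+\max_k\delta_k<c_1\Delta .
\end{equation}
Suppose that no change-point is at distance less than $h$ from $D$. At most one is at distance less than $H$, because $2H\le\Delta$. Hence $f$ is constant on at least one of $(D-h,D+H]$ and $(D-H,D+h]$. Call that interval $(t_1,t_2]$. By \eqref{eq:interior} and \eqref{eq:windows}, $t_1$ and $t_2$ belong to $T_{m^*}$, so Lemma~\ref{lem:gap} applies. Together with \eqref{eq:lower} and \eqref{eq:noise}, it gives
\[
c_2\kappa_*\le\frac{AH}{(C_R\Delta)^{3/2}}\le\big|\bar z_{(t_1,D]}-\bar z_{(D,t_2]}\big|\le\frac{2\xi}{\sqrt h}\le\frac{2\kappa_*}{\sqrt{C_1}}\le\frac23c_2\kappa_*,
\]
which is a contradiction.

So some change-point $\eta_r$ satisfies $|D-\eta_r|\le h-1<C_1\xi^2/\kappa_*^2$. By \eqref{eq:interior} and \eqref{eq:windows},
\[
\eta_i\le s+\delta_i<D-H<\eta_r<D+H<e-\delta_j\le\eta_j .
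\]
Thus $i<r<j$. It follows that $\kappa_r\le\kappa_*$, and so $|D-\eta_r|\le\delta_r$. This proves the claim.
\end{proof}

\subsection{Additional Technical Lemmas}

A CUSUM maximizer is known to lie on the boundary of the convex hull of the graph of the partial sums, a fact that \citet{REFR} exploit for computation. The following lemma can be read as a quantitative form of that fact.

\begin{lemma}\label{lem:gap}
Let $z$ be any real sequence, and let $s<t_1<D<t_2<e$ be integers. If $A=|\widetilde z^{\,s,e}_D|$ is at least $|\widetilde z^{\,s,e}_{t_1}|$ and $|\widetilde z^{\,s,e}_{t_2}|$, then
\[
\big|\bar z_{(t_1,D]}-\bar z_{(D,t_2]}\big|\ge\frac{A\,(t_2-t_1)}{(e-s)^{3/2}} .
\]
\end{lemma}

\begin{proof}
Put $L=e-s$. Replacing $z$ by $-z$ if necessary, assume that $\widetilde z^{\,s,e}_D=A$. For a function $\phi$, denote its drop in slope at $D$ by
\[
J(\phi)=\frac{\phi(D)-\phi(t_1)}{D-t_1}-\frac{\phi(t_2)-\phi(D)}{t_2-D}.
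\]
The centered partial sums $B(t)=\sum_{i=s+1}^t(z_i-\bar z_{(s,e]})$ satisfy $B(t)=w(t)\,\widetilde z^{\,s,e}_t$. Hence $B\le Aw$ at $t_1$ and $t_2$, with equality at $D$, and so
\[
\bar z_{(t_1,D]}-\bar z_{(D,t_2]}=J(B)\ge A\,J(w).
\]
As a function of a real variable, $w$ satisfies $w''=-1/(4w^3)$ and $w\le\sqrt L/2$, so $w''\le-2L^{-3/2}$. Thus $w(t)+L^{-3/2}t^2$ is concave, and its drop in slope is nonnegative. Since $J(t^2)=t_1-t_2$, we conclude that $J(w)\ge(t_2-t_1)L^{-3/2}$.
\end{proof}

\end{document}
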